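# Propagation of Chaos Without Noise: A Sharp Analysis for Fully Trained Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far from independent the neurons of a wide two-layer network are after training by gradient flow. For *noisy* mean-field dynamics, any $k$ out of $N$ particles are known to be within $O(k^2/N^2)$ of independent in KL divergence. Those proofs depend on the noise. Without it, the known entropy bounds are of order $k/N$ on a finite horizon, and they pass through the KL divergence of the whole system, which training drives to infinity. We represent the entire training run as a fixed point of an empirical average and use the smoothness of the Gaussian initialization in place of noise. Whenever the infinite-width network fits the data with an integrable residual, we show that $k$ neurons are within $O(k/N)$ of independent in total variation at all times, including $t=\infty$. In KL divergence they are within $O(k^2/N^2)$ for an exponentially long time, provided $k/N$ is bounded away from one. Both rates are attained by every such network, and we compute the exact limits when $k$ is proportional to $N$.

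## 1 Introduction

The mean-field theory of two-layer networks [MMN18, CB18, SS20] replaces $N$ interacting neurons by independent draws from a distribution $\mu_t$ that evolves during training. Its justification is *propagation of chaos*: the joint law of $k\ll N$ neurons stays close to $\mu_t^{\otimes k}$. The classical coupling argument [Szn91] bounds the Wasserstein distance between these laws by $O(\sqrt{k/N})$ on a finite horizon.

For particles driven by Brownian motions, Lacker [Lac23] showed that the true rate is better. The KL divergence is $O(k^2/N^2)$, so the total variation distance is $O(k/N)$. This has since been made uniform in time [LL23] and extended to mean-field Langevin dynamics [AL26]. In these arguments the noise absorbs the difference between two drifts, and the constants diverge as the noise vanishes.

Plain gradient flow has no noise after initialization. One can then bound the KL divergence of all $N$ particles [JW16, JW18] and deduce $O(k/N)$ by subadditivity. This loses the sharp rate, and it says nothing about the end of training. A network that interpolates $n$ examples satisfies $n$ exact equations, so its weights are singular with respect to $\mu_\infty^{\otimes N}$. We therefore ask whether the sharp rate holds without noise, and whether it survives training to convergence. The answer to both questions is yes.

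**Theorem 1.1** (Informal, see Theorem 4.1). *Train a smooth two-layer network by gradient flow from a Gaussian initialization, and suppose that the residual of its infinite-width limit is integrable in time. Then $k$ neurons are within $O(k/N)$ of $\mu_t^{\otimes k}$ in total variation, uniformly over $t\in[0,\infty]$. For $k\le0.99N$ and $t\le e^{cN}$, the KL divergence is $O(k^2/N^2)$. Matching lower bounds hold for $k\ge2$ and all sufficiently large $t$.*

Thus dependence becomes detectable exactly when one sees a constant fraction of the neurons. Our second result measures it in that regime.

**Theorem 1.2** (Informal, see Theorem 4.2). *If $k/N\to\alpha\in(0,1)$, the KL divergence converges to*
$$\frac12\sum_j\bigl(\alpha\nu_j-\ln(1+\alpha\nu_j)\bigr),$$
*where $1+\nu_j$ are the eigenvalues of the limiting covariance of the empirical distribution of the neurons. At the end of training, at least $n$ of the $\nu_j$ equal $-1$.*

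The total variation rates extend to gradient descent with a fixed step size. The method also gives the rate $k^2/N^2$ on finite horizons for smooth noiseless particle systems without gradient structure.

**Roadmap.** Section 2 defines the dynamics, and Section 3 rewrites training as a fixed-point equation. Section 4 states the results and outlines the proof. Appendix A collects probabilistic tools, Appendix B proves a theorem about generic fixed points, and Appendix C applies it to training.

## 2 Preliminaries

A neuron has parameters $\theta\in\mathbb R^d$, and $\Phi(\theta)\in\mathbb R^n$ lists its outputs on $n$ training inputs with labels $y\in\mathbb R^n$. The network averages $N$ neurons. Let $\gamma=\mathcal N(0,I_d)$, and let $Z,Z_1,\dots,Z_N\sim\gamma$ be independent. With $J=D\Phi^\top$, gradient flow on the square loss in the mean-field time scale is
$$\dot\theta_i=J(\theta_i)\,u_t,\qquad u_t=y-\frac1N\sum_{j=1}^N\Phi(\theta_j(t)),\qquad\theta_i(0)=Z_i.\tag{1}$$
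We define $(\theta_i(\infty))_{i\le N}$ as the limit if it exists, and as $0$ otherwise.

The neurons interact only through the residual $u$. For an arbitrary path $u$, let $X^u_t(z)$ solve $\dot X=J(X)u_t$ with $X_0=z$. The infinite-width residual $\bar u$ is the unique continuous solution of
$$\bar u_t=y-\mathbb E\,\Phi(X^{\bar u}_t(Z)).$$
Write $\bar X_t=X_t^{\bar u}$, and let $\mu_t$ be the law of $\bar X_t(Z)$. Set $\kappa=D\Phi\,J$. The tangent kernels are
$$K_t=\mathbb E\,\kappa(\bar X_t(Z)),\qquad K^N_t=\frac1N\sum_i\kappa(\theta_i(t)),$$
so that $\dot{\bar u}=-K_t\bar u$ and $\dot u=-K_t^Nu$. We study
$$\mathsf{KL}_{N,k}(t)=\mathsf{KL}\bigl(\mathrm{Law}(\theta_1(t),\dots,\theta_k(t))\,\big\|\,\mu_t^{\otimes k}\bigr)$$
and the corresponding total variation distance $\mathsf{TV}_{N,k}(t)\in[0,1]$.

Constants $C,c>0$ may change from line to line and never depend on $N$, $k$ or $t$. We write $L_0^2(\mu)$ for the centered functions in $L^2(\mu)$, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. For trace-class $A$, the Fredholm determinant $\det(I+A)$ is continuous in trace norm and is nonzero exactly when $I+A$ is invertible. For Hilbert–Schmidt $A_1,A_2$, the products $A_1A_2$ and $A_2A_1$ have the same trace, and $\det(I+A_1A_2)=\det(I+A_2A_1)$ [Sim05].

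## 3 Fixed-Point Interpretation of Training

### 3.1 Warmup: linear features

Suppose $\Phi(\theta)=\Gamma\theta$ for a matrix $\Gamma$ of rank $n$. Then $\bar X_t$ is a translation, and solving (1) gives
$$\bar X_t^{-1}(\theta_i(t))=Z_i+\bigl(e^{-t\Gamma^\top\Gamma}-I\bigr)\frac1N\sum_jZ_j .$$
Let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $\Gamma^\top\Gamma$, and put $\nu_j=e^{-2t\lambda_j}-1$. In the $j$-th eigendirection, the first $k$ neurons have covariance $I_k+\nu_j\mathbf 1\mathbf 1^\top/N$. With $\alpha=k/N$, we get
$$\mathsf{KL}_{N,k}(t)=\frac12\sum_{j=1}^n\bigl(\alpha\nu_j-\ln(1+\alpha\nu_j)\bigr).$$
For $k=N$ this grows linearly in $t$. For $k<N$ it converges to $\frac n2(-\alpha-\ln(1-\alpha))$, which is about $nk^2/4N^2$ for small $\alpha$.

Each neuron is displaced by order $N^{-1/2}$, which is what a coupling argument measures. However, the displacement is centered and almost independent of that neuron. It therefore changes a smooth density only at second order.

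### 3.2 General features

For nonlinear $\Phi$, the role of the sample mean is played by the whole path $h=u-\bar u$. Given this path,
$$W_i:=\bar X_t^{-1}(\theta_i(t))=S_t(h,Z_i),\qquad S_t(h,z):=\bar X_t^{-1}\bigl(X_t^{\bar u+h}(z)\bigr).\tag{2}$$
Since $\bar X_t$ is a bijection, our task is to compare $W_{\le k}=(W_1,\dots,W_k)$ with $\gamma^{\otimes k}$.

To characterize $h$, let $M(t,s)$ solve $\partial_tM=-K_tM$ with $M(s,s)=I$. Variation of constants in $\dot u=-K_tu-(K^N_t-K_t)u$ gives
$$h=\frac1N\sum_{i=1}^NF(h,Z_i),\tag{3}$$
where
$$F(h,z)_t=-M(t,0)\bigl(\Phi(z)-\mathbb E\Phi(Z)\bigr)-\int_0^tM(t,s)\bigl(\kappa(X_s^{\bar u+h}(z))-K_s\bigr)(\bar u_s+h_s)\,ds.\tag{4}$$
We will solve (3) in a Hilbert space of exponentially decaying paths on $[0,\infty)$. The time $t$ then enters only through $S_t$, whose derivatives are bounded uniformly in $t$.

### 3.3 Extensions to other dynamics

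On a finite horizon, the representation needs no gradient structure. We call (1) a *general system* if $\Phi$ and $y$ take values in a separable Hilbert space $\mathcal Y$ and $J(\theta):\mathcal Y\to\mathbb R^d$ is an arbitrary family of linear maps. We require $J$ and $D\Phi$ to be smooth and bounded, with bounded derivatives of every order. This covers training on a population loss. By Fourier inversion, it also covers $\dot\theta_i=\frac1N\sum_jw(\theta_i-\theta_j)$ for every Schwartz vector field $w$.

There is also a version of (3) for *gradient descent*,
$$\theta_i(t+1)=\theta_i(t)+\eta J(\theta_i(t))\,u_t.$$
In that case $X^u$, $\bar u$ and $\mu_t$ are defined by the same recursion.

## 4 Entropy Analysis

### 4.1 Statement of results

**Assumption 1.**

1. $\Phi$ is smooth, and each of its derivatives of positive order is bounded.
2. $\mathbb E\,\kappa(Z)$ is positive definite.
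3. $\int_0^\infty|\bar u_t|\,dt<\infty$.

**Remark 1.** Part 1 covers the neurons $\tanh(a)\tanh\langle w,x\rangle$, with both layers trained. It also covers softplus or GELU units with frozen output weights, such as $\sigma(\langle w,x\rangle)-\sigma(\langle w',x\rangle)$. Part 2 says that no nontrivial linear combination of the coordinates of $\Phi$ is constant.

Part 3 concerns only the infinite-width limit. It holds whenever the loss of that limit is $O(t^{-2-\varepsilon})$. Here are two cases in which it can be checked directly.

- Take neurons $\sigma(\langle w,x\rangle)$ with $\inf\sigma'>0$, linearly independent inputs, and arbitrary labels. Then $\kappa\succeq cI$ everywhere.
- Take any $\Phi$ satisfying Parts 1 and 2, and suppose $|\bar u_0|\le c\lambda_0^2$, where $\lambda_0=\lambda_{\min}(K_0)$. As long as $K_t\succeq\lambda_0I/2$, we have $\|K_t-K_0\|\le C\int_0^t|\bar u_s|\,ds\le2C|\bar u_0|/\lambda_0$. For small $c$, the lower bound on $K_t$ therefore persists forever.

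**Theorem 4.1.** *Under Assumption 1 there are constants $C,c,t_0,N_0>0$ such that the following hold.*

*(a) $\mathsf{TV}_{N,k}(t)\le Ck/N$ for all $1\le k\le N$ and $t\in[0,\infty]$.*

*(b) $\mathsf{TV}_{N,k}(t)\ge ck/N$, and hence $\mathsf{KL}_{N,k}(t)\ge2c^2k^2/N^2$, for all $N\ge N_0$, $2\le k\le N$ and $t\in[t_0,\infty]$.*

*(c) For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ such that $\mathsf{KL}_{N,k}(t)\le C_\delta k^2/N^2$ for all $k\le(1-\delta)N$ and $t\le e^{c_\delta N}$.*

*(d) $\mathsf{KL}_{N,N}(t)=\int_0^t\operatorname{tr}K_s\,ds+O(1+t/\sqrt N)$ for all $t\le e^{cN}$, and $\operatorname{tr}K_s\ge c$ for all $s$.*

Part (d) shows that subadditivity alone would give only $\mathsf{KL}_{N,k}(t)=O((1+t)k/N)$.

**Remark 2.** Part (c) can fail at $t=\infty$. Let $n=d=1$, and let $\Phi'$ be positive on $[-1,0)$ and negative on $(0,1]$. Suppose $\Phi(0)<\mathbb E\Phi(Z)$, and take $y$ slightly above $\mathbb E\Phi(Z)$. Assumption 1 holds by Remark 1. With probability $\gamma([-1,1])^N$, all neurons start in $[-1,1]$ and converge to $0$. This atom makes $\mathsf{KL}_{N,1}(\infty)$ infinite.

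Some regularity of the initialization is also necessary. Take $\Phi(\theta)=\theta$, $y=1/2$ and $Z_i$ uniform on $[0,1]$. Then $\mu_\infty$ is uniform on $[0,1]$, while $\theta_1(\infty)=Z_1+\frac12-\frac1N\sum_jZ_j$ leaves this interval with probability of order $N^{-1/2}$.

We turn to the proportional regime. Let $\Sigma\succeq0$ be an operator for which $\Sigma-I$ is trace class, with eigenvalues $\nu_j\ge-1$. For $\alpha\in(0,1)$, define
$$\mathsf{kl}(\alpha,\Sigma)=\frac12\sum_j\bigl(\alpha\nu_j-\ln(1+\alpha\nu_j)\bigr),\qquad\mathsf{tv}(\alpha,\Sigma)=\mathsf{TV}\Bigl(\bigotimes_j\mathcal N(0,1+\alpha\nu_j),\ \bigotimes_j\mathcal N(0,1)\Bigr).$$
A *test function* is a centered $C^2$ function with bounded first and second derivatives.

**Theorem 4.2.** *Under Assumption 1, for each $t\in[0,\infty]$ there is an operator $\Sigma_t\succeq0$ on $L_0^2(\mu_t)$, with $\Sigma_t-I$ trace class, such that*
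$$N^{-1/2}\sum_{i\le N}f(\theta_i(t))\Rightarrow\mathcal N(0,\langle f,\Sigma_tf\rangle)$$
*for every test function $f$. If $k/N\to\alpha\in(0,1)$ and $t_N\to t$ in $[0,\infty]$, then*
$$\mathsf{TV}_{N,k}(t_N)\to\mathsf{tv}(\alpha,\Sigma_t).$$
*If in addition $\ln(1+t_N)=o(N)$, then*
$$\mathsf{KL}_{N,k}(t_N)\to\mathsf{kl}(\alpha,\Sigma_t).$$
*Finally, $\dim\ker\Sigma_\infty\ge n$, so $\mathsf{kl}(\alpha,\Sigma_\infty)\ge\frac n2(-\alpha-\ln(1-\alpha))$.*

The mutual information between two disjoint groups of $k$ neurons equals $\mathsf{KL}_{N,2k}-2\mathsf{KL}_{N,k}$. Also, $\mu_t^{\otimes k}$ is the image of $\gamma^{\otimes k}$ under a $C$-Lipschitz bijection (Lemma C.1), so it satisfies Talagrand's inequality $\mathcal W_2^2\le C\,\mathsf{KL}$. These two facts give the following.

**Corollary 4.3.** *For $k\le N/3$ and $t\le e^{cN}$, the law of $k$ neurons is within $Ck/N$ of $\mu_t^{\otimes k}$ in $2$-Wasserstein distance. In the setting of the KL limit in Theorem 4.2 with $\alpha<1/2$, the mutual information between two disjoint groups of $k$ neurons converges to*
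$$\frac12\sum_j\ln\frac{(1+\alpha\nu_j)^2}{1+2\alpha\nu_j}.$$

For the dynamics of Section 3.3 we obtain the following.

**Theorem 4.4.** *(a) For every general system and every $T<\infty$, we have $\mathsf{KL}_{N,k}(t)\le C_Tk^2/N^2$ for all $k\le N$ and $t\le T$.*

*(b) Consider gradient descent under Assumption 1, with a sum in Part 3. Suppose that $\eta\sup\|\kappa\|\le1$ and $\eta\sup\|D^2\Phi\|\cdot\sup_t|\bar u_t|\le1/2$. Then parts (a) and (b) of Theorem 4.1 hold.*

### 4.2 Proof overview

The core of the proof uses only the form of (2) and (3). Let $\mathcal U$ be a separable Hilbert space with open unit ball $\mathbb B$.

**Assumption 2.** The maps $g:\mathbb B\times\mathbb R^d\to\mathcal U$ and $S:\mathbb B\times\mathbb R^d\to\mathbb R^d$ satisfy:

1. Both are $C^3$, with derivatives of orders one to three bounded by $L\ge1$.
2. $S(0,z)=z$.
3. $\mathbb E\,g(0,Z)=0$ and $\mathbb E\,\partial_hg(0,Z)=0$.

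For $z=(z_1,\dots,z_N)$, define
$$G_z(h)=\frac1N\sum_ig(h,z_i),\qquad\xi=G_z(0),\qquad Q=DG_z(0),\qquad E(r)=\{\|\xi\|<r/2,\ \|Q\|<r\}.$$
We regard these as random objects by setting $z_i=Z_i$. For small $r$, the event $E(r)$ fails with exponentially small probability, and on it $G_z$ has a unique small fixed point $U$ (Lemma B.1). Put $b(z)=\partial_hS(0,z)$.

**Theorem 4.5.** *Under Assumption 2 there are $r_0,\alpha_0,C,N_0>0$, depending only on $d$, $L$ and $g$, with the following properties. Let $W_i$ be any random vectors that equal $S(U,Z_i)$ on $E=E(r_0)$.*

*(i) For $N\ge N_0$ and $k\le\alpha_0N$,*
$$\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k}\mid E)\,\big\|\,\gamma^{\otimes k}\bigr)\le Ck^2/N^2.$$

*(ii) Let $S=S_N$ depend on $N$, with $L$ fixed, and suppose that $b_N\to b$ and $\partial_zb_N\to\partial_zb$ uniformly. Let $\Sigma$ be the operator defined in (12), and let $k/N\to\alpha\in(0,1)$. Then*
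$$\mathsf{TV}\bigl(\mathrm{Law}(W_{\le k}),\gamma^{\otimes k}\bigr)\to\mathsf{tv}(\alpha,\Sigma),\qquad\liminf\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k})\,\big\|\,\gamma^{\otimes k}\bigr)\ge\mathsf{kl}(\alpha,\Sigma).$$
*Moreover, for each $\varepsilon>0$ there are events $E'_N$ of probability $1-O(e^{-c_\varepsilon N})$ such that*
$$\limsup\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k}\mid E'_N)\,\big\|\,\gamma^{\otimes k}\bigr)\le\mathsf{kl}(\alpha,\Sigma)+\varepsilon.$$

For part (i), we compare $U$ with the fixed point $V$ computed without the first $k$ neurons. The two differ by $O(\sqrt k/N)$. Conditionally on the other neurons, replacing $V$ by $U$ is a near-identity change of variables in $\mathbb R^{kd}$. Gaussian integration by parts cancels its first-order effect on the KL divergence, which leaves $O(k^2/N^2)$. After the replacement, the neurons are conditionally independent given $V$. The fluctuation of $V$ has order $N^{-1/2}$, but its mean has order $1/N$. As a result, this mixture of product measures is within $O(k^2/N^2)$ of $\gamma^{\otimes k}$ in $\chi^2$ divergence.

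For part (ii), a central limit theorem and lower semicontinuity give the lower bound. The upper bound starts from
$$\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k})\,\|\,\gamma^{\otimes k}\bigr)\le\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k},Z_{>k})\,\|\,\gamma^{\otimes N}\bigr)-\mathsf I(W_{\le k};Z_{>k}),\tag{5}$$
where $\mathsf I$ is mutual information. The first term on the right pairs $k$ *trained* neurons with $N-k$ *untrained* ones. On a good event it stays finite at interpolation, and a Jacobian computation gives its limit. The second term has a minus sign, so lower semicontinuity again points in the required direction. No local limit theorem is needed.

## 5 Related Work

The rate $k^2/N^2$ is due to Lacker [Lac23]. Later work treats long horizons [LL23], stronger divergences [HR25, Zha26], and non-pairwise interactions [AL26]. These results concern systems with noise. Kinetic models are allowed in [Lac23, AL26], but there the noise acts on every coordinate in which the particles interact.

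Without noise, the closest results are the global entropy estimates of Jabin and Wang [JW16, JW18] and the correlation estimates of Duerinckx [Due21]. The former allow much rougher interactions than ours and yield $O(k/N)$ in KL divergence. The latter have the optimal order in $N$ and are measured in negative Sobolev norms. Both deteriorate with the horizon. For neural networks, quantitative propagation of chaos is studied in [DDFS20], beyond logarithmic times in [GWB25], and uniformly in time in a weak sense in [GB26]. Central limit theorems appear in [BH77, SS20, CRBV20], and we use ours only as a tool. To our knowledge, no previous result gives the sharp rate in total variation or KL divergence for noiseless training.

Interpolation acts somewhat like conditioning independent variables on their sum. For that model, Diaconis and Freedman [DF88] found the rate $k/N$ and a Gaussian limit in the proportional regime. See [JKLM23] for the Curie–Weiss model. Those laws have explicit descriptions, whereas ours is the endpoint of a nonlinear flow.

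Several of our ingredients are known. The fixed-point view of particle systems goes back to Tanaka [Tan84]. Controlling the KL divergence between deterministic flows through regularity of the transported density is used in [JW16], and for the probability flow ODE in [CDD23]. Lemma A.2 is a localized finite-dimensional form of Ramer's formula [Ram74]. Lemma B.4 uses the standard second-moment identity for mixtures [IS03].

## 6 Conclusion

A smooth random initialization suffices for sharp propagation of chaos, even when training ends on a set of measure zero. Any $o(N)$ prescribed neurons of the trained network are asymptotically indistinguishable from independent samples. A constant fraction of the neurons shows dependence, in an amount determined by the spectrum of $\Sigma_t$.

**Limitations and future directions.** Our constants depend on the data and can be exponential in $\int|\bar u_t|\,dt$. Assumption 1 excludes ReLU activations and unbounded trained output weights. Outside the cases in Remark 1, we assume rather than prove that the infinite-width residual is integrable. It would be interesting to find the correct rates when it is not integrable, and for classification losses, where the weights diverge.

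## A Proof Preliminaries

**Lemma A.1.** *Let $\mathbb E\,q(Z)=0$, let $\mathcal I\subset\{1,\dots,N\}$, and put $Y=\|\frac1N\sum_{i\in\mathcal I}q(Z_i)\|$. The following bounds are uniform in $\mathcal I$.*

*(a) If $q$ is Lipschitz with values in a Hilbert space, then $\mathbb E\,e^{cNY^2}\le C$.*

*(b) If $q$ is bounded and continuous with values in a Banach space, then $\mathbb P(Y\ge r)\le C_re^{-c_rN}$ for every $r>0$.*

*Proof.* In (a), $\mathbb EY^2\le C/N$, and $Y$ is a $C/\sqrt N$-Lipschitz function of a standard Gaussian vector. Gaussian concentration applies.

In (b), the range of $q$ is separable. The law of large numbers in Banach spaces therefore gives $\mathbb EY\to0$ when $\mathcal I$ is the full index set. By Jensen's inequality, removing indices cannot increase $\mathbb EY$. The bounded differences inequality completes the proof. ∎

The next lemma replaces Girsanov's theorem in our analysis.

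**Lemma A.2.** *Let $Z'\sim\mathcal N(0,I_m)$ be independent of a random vector $Z''$. Let $E$ be a Borel set of values of $(Z',Z'')$ with $p=\mathbb P(E^c)\le1/2$, and let $\psi:E\to\mathbb R^m$ be Borel. Suppose that for each $z''$ the section of $E$ is open, and that on this section:*

- *$\psi(\cdot,z'')$ is $C^1$ and $C_1$-Lipschitz, with $|\psi|\le C_1\sqrt m$;*
- *$z'\mapsto z'+\psi(z',z'')$ is injective, with invertible Jacobian $I+D\psi$.*

*Then*
$$\mathsf{KL}\bigl(\mathrm{Law}(Z'+\psi,Z''\mid E)\,\big\|\,\mathrm{Law}(Z',Z'')\bigr)=\mathbb E\Bigl[\tfrac12|\psi|^2+\operatorname{tr}D\psi-\ln|\det(I+D\psi)|\ \Big|\ E\Bigr]+O\bigl((1+C_1)m\sqrt p\bigr).$$

*Proof.* By the change of variables formula, the logarithm of the density ratio at the image of $(z',z'')$ is
$$\langle z',\psi\rangle+\tfrac12|\psi|^2-\ln|\det(I+D\psi)|-\ln(1-p).$$
It remains to replace $\langle z',\psi\rangle$ by $\operatorname{tr}D\psi$.

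Fix $z''$. By Kirszbraun's theorem, followed by projection onto a ball, $\psi(\cdot,z'')$ extends to a $C_1$-Lipschitz map $\tilde\psi$ on $\mathbb R^m$ with $|\tilde\psi|\le C_1\sqrt m$. Gaussian integration by parts gives $\mathbb E[\langle Z',\tilde\psi\rangle-\operatorname{tr}D\tilde\psi]=0$. By Cauchy–Schwarz, the complement of the section contributes at most $2C_1m\,\mathbb P(E^c\mid Z''=z'')^{1/2}$ in absolute value to this expectation. The same bound thus holds for the contribution of the section. Averaging over $z''$ proves the claim. ∎

We also use two elementary inequalities. Expanding the logarithm in a power series gives
$$|\operatorname{tr}H-\ln\det(I+H)|\le\|H\|_F^2\qquad\text{whenever }\|H\|\le1/2.\tag{6}$$
Applying the Donsker–Varadhan inequality to $\ln(dP'/dP'')$ gives
$$\mathsf{KL}(P\|P'')\le2\,\mathsf{KL}(P\|P')+\ln\bigl(1+\chi^2(P'\|P'')\bigr).\tag{7}$$

## B Bounds for a Generic Fixed Point

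This appendix proves Theorem 4.5. Put $r_1=1/(2+2L)$. For $\|h\|\le r_1$, we have $\|\partial_zS(h,z)-I\|\le L\|h\|\le1/2$. Hence $S(h,\cdot)$ is a diffeomorphism, and its inverse has bounded derivatives of orders one to three, jointly in $(h,z)$.

### B.1 Existence and injectivity

**Lemma B.1.** *For $r\le r_1$, the set $E(r)$ is open and $\mathbb P(E(r)^c)\le C_re^{-c_rN}$. For $z\in E(r)$, the map $G_z$ is a $\frac12$-contraction of the closed ball of radius $r_1$. Its fixed point satisfies*
$$\|U\|\le2\|\xi\|<r,\qquad U=\xi+QU+O(\|U\|^2).\tag{8}$$
*On $E(r)$, the map $z\mapsto U$ is $C^1$ and $2L/\sqrt N$-Lipschitz, with*
$$\partial_{z_j}U=\tfrac1N\bigl(I-DG_z(U)\bigr)^{-1}\partial_zg(U,z_j).\tag{9}$$

*Proof.* The probability bound is Lemma A.1. On the ball we have $\|DG_z\|\le r+Lr_1\le1/2$, and $\|G_z(0)\|<r_1/2$. This gives the contraction and the first part of (8). The second part is Taylor's theorem.

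If $z,z'\in E(r)$ have fixed points $U,U'$, then
$$\|U-U'\|\le\tfrac12\|U-U'\|+\|G_z(U')-G_{z'}(U')\|\le\tfrac12\|U-U'\|+L|z-z'|/\sqrt N.$$
Finally, the implicit function theorem gives (9). ∎

The feedback of the first $k$ neurons on themselves is described by
$$B_N=\frac1N\sum_{i\le k}\partial_zg(0,z_i)\,\partial_hS(0,z_i).$$

**Lemma B.2.** *There is $C_0=C_0(L)$ with the following property. Let $r\le r_1$, and let $z,z'\in E(r)$ agree in the coordinates $i>k$. Suppose that $S(U,z_i)=S(U',z_i')$ for all $i\le k$, and that $\|(I+B_N(z))^{-1}\|<1/(C_0r)$. Then $z=z'$.*

*Proof.* Put $\zeta=U'-U$. For $i\le k$,
$$S(U',z_i')-S(U',z_i)=S(U,z_i)-S(U',z_i).$$
This first gives $|z_i'-z_i|\le2L\|\zeta\|$. Expanding both sides then gives
$$z_i'-z_i=-\partial_hS(0,z_i)\zeta+O(r\|\zeta\|).$$
For every $i\le N$, the segment from $(U,z_i)$ to $(U',z_i')$ lies within $O(r)$ of $(0,z_i)$. Therefore
$$g(U',z_i')-g(U,z_i)=\partial_hg(0,z_i)\zeta+\partial_zg(0,z_i)(z_i'-z_i)+O(r\|\zeta\|).$$
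Averaging over $i$ yields $\zeta=Q\zeta-B_N\zeta+O(r\|\zeta\|)$. Since $\|Q\|<r$, we get $\|(I+B_N)\zeta\|\le C_0r\|\zeta\|$. Hence $\zeta=0$ and $z=z'$. ∎

### B.2 The sharp rate

Define $G''_z,\xi'',Q''$ and $E''=E''(r_0)$ as before, but sum only over $i>k$, still dividing by $N$. Lemma B.1 applies to them with the same proof. Let $V$ be the fixed point of $G_z''$ on $E''$, and let $V=0$ elsewhere. Then $V$ depends only on $Z_{>k}$, and
$$\|V\|<r_0,\qquad\mathbb E\,e^{cN\|V\|^2}\le C.\tag{10}$$
Let $P'$ be the law of $(S(V,Z_i))_{i\le k}$.

**Lemma B.3.** *If $r_0$ and $\alpha_0$ are small, $N$ is large, and $k\le\alpha_0N$, then*
$$\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k}\mid E)\,\|\,P'\bigr)\le Ck^2/N^2.$$

*Proof.* Put $R(h,\cdot)=S(V,\cdot)^{-1}\circ S(h,\cdot)$, and define $\psi_i=R(U,z_i)-z_i$ for $i\le k$. Consider the map $(w,z_{>k})\mapsto(S(V,w_i))_{i\le k}$. It sends $(Z_{\le k}+\psi,Z_{>k})$ to $W_{\le k}$, and it sends $\gamma^{\otimes N}$ to $P'$. By data processing, it suffices to bound the divergence in Lemma A.2 with $Z'=Z_{\le k}$ and $Z''=Z_{>k}$.

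The Jacobian of $\psi$ in $z_{\le k}$ is $\Delta+\Lambda$, where $\Delta$ is block diagonal and
$$\Delta_i=\partial_zR(U,z_i)-I,\qquad\Lambda_{ij}=\partial_hR(U,z_i)\,\partial_{z_j}U.\tag{11}$$
Since $R(V,\cdot)$ is the identity, $|\psi_i|+\|\Delta_i\|\le C\|U-V\|$. By (9), $\|\Lambda_{ij}\|\le C/N$, so $\|\Lambda\|_F\le Ck/N$. These constants do not depend on $r_0$. We can therefore choose $r_0,\alpha_0$ so that $\|D\psi\|\le C(r_0+\alpha_0)\le1/2$.

We also require $L^2\alpha_0\le1/2$ and $C_0r_0<1/2$. Then $\|B_N\|\le1/2$, and Lemma B.2 gives injectivity. The Lipschitz bound on $U$ shows that $\psi$ is $C$-Lipschitz in $z_{\le k}$. Lemma A.2 and (6) now bound the divergence by
$$Ck\,\mathbb E\bigl[\|U-V\|^2\mathbf 1_E\bigr]+Ck^2/N^2+CNe^{-cN}.$$

On $E\cap E''$, the contraction property gives
$$\|U-V\|\le2\|G_z(V)-V\|=\frac2N\Bigl\|\sum_{i\le k}g(V,Z_i)\Bigr\|.$$
Given $V$, the summands are independent, with bounded second moment and mean $O(\|V\|^2)$. Hence
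$$\mathbb E\bigl[\|U-V\|^2\mathbf 1_E\bigr]\le\frac{Ck}{N^2}+\frac{Ck^2}{N^2}\,\mathbb E\|V\|^4+Ce^{-cN}\le\frac{Ck}{N^2}.\qquad∎$$

**Lemma B.4.** *If $\alpha_0$ is small and $k\le\alpha_0N$, then $\chi^2(P'\|\gamma^{\otimes k})\le Ck^2/N^2$.*

*Proof.* We first show that $\|\mathbb EV\|\le C/N$. By (8),
$$V=\xi''\mathbf 1_{E''}+Q''V+O(\|V\|^2).$$
The first term has exponentially small mean, because $\mathbb E\xi''=0$. The last has mean $O(1/N)$.

For the middle term, let $V_j=\mathbb E[V\mid Z_j]-\mathbb EV$. These are the projections of $V$ onto orthogonal subspaces, so $\sum_j\mathbb E\|V_j\|^2\le\mathbb E\|V\|^2\le C/N$. Since $\partial_hg(0,Z_j)$ is centered,
$$\|\mathbb E[Q''V]\|=\Bigl\|\frac1N\sum_{j>k}\mathbb E[\partial_hg(0,Z_j)V_j]\Bigr\|\le L\Bigl(\frac1N\sum_j\mathbb E\|V_j\|^2\Bigr)^{1/2}\le\frac CN.$$

Next, write $T_v=S(v,\cdot)^{-1}$. The density of $S(v,Z)$ with respect to $\gamma$ is
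$$\rho_v(z)=\det DT_v(z)\,\exp\bigl(-\langle z,T_vz-z\rangle-\tfrac12|T_vz-z|^2\bigr).$$
Since $|T_vz-z|\le L\|v\|$, its first two derivatives in $v$ are bounded by $Ce^{C|z|}$. Thus, in $L^2(\gamma)$, the function $\rho_v-1$ is a bounded linear function of $v$ plus $O(\|v\|^2)$.

Let $V'$ be an independent copy of $V$, and put $Y=\langle\rho_V-1,\rho_{V'}-1\rangle_{L^2(\gamma)}\ge-1$. Then
$$|Y|\le C\|V\|\|V'\|,\qquad\mathbb EY=\|\mathbb E\rho_V-1\|^2_{L^2(\gamma)}\le C/N^2.$$
Consequently,
$$\chi^2(P'\|\gamma^{\otimes k})=\mathbb E(1+Y)^k-1\le k\,\mathbb EY+k^2\,\mathbb E\bigl[Y^2e^{k|Y|}\bigr]\le\frac{Ck}{N^2}+Ck^2\Bigl(\mathbb E\bigl[\|V\|^2e^{Ck\|V\|^2}\bigr]\Bigr)^2.$$
By (10), the last expectation is $O(1/N)$ when $\alpha_0$ is small. ∎

Theorem 4.5(i) follows from Lemmas B.3 and B.4 together with (7).

### B.3 The proportional limit

We now work in the setting of part (ii). Define $a(z)\in\mathcal U$ by
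$$\langle a(z),h\rangle=\langle z,b(z)h\rangle-\operatorname{div}_z(b(z)h).$$
Both $a(Z)$ and $g(0,Z)$ are centered and square integrable. Hence $T_af=\mathbb E[f(Z)a(Z)]$ and $T_gf=\mathbb E[f(Z)g(0,Z)]$ define Hilbert–Schmidt operators from $L_0^2(\gamma)$ to $\mathcal U$. Set
$$A=T_g^*T_a,\qquad B=T_gT_a^*,\qquad\Sigma=(I+A)^*(I+A).\tag{12}$$
The operators $A$, $B$ and $\Sigma-I$ are trace class. Moreover, $\operatorname{tr}B=\operatorname{tr}A$ and $\det(I+\alpha B)=\det(I+\alpha A)$. For test functions $f$ and $h\in\mathcal U$, Gaussian integration by parts gives
$$T_af=\mathbb E[b(Z)^*\nabla f(Z)],\qquad B=\mathbb E[\partial_zg(0,Z)\,b(Z)],\tag{13}$$
$$\|T_a^*h\|^2=\mathbb E\bigl[|b(Z)h|^2+\operatorname{tr}\bigl((\partial_z(bh)(Z))^2\bigr)\bigr].\tag{14}$$
By (8) and Lemma A.1, $\sqrt N(U-\xi)\mathbf 1_E\to0$ in probability.

**Lemma B.5.** *Let $k/N\to\alpha\in(0,1]$, and let $\mathbb G_1,\mathbb G_2$ be independent isonormal Gaussian processes on $L_0^2(\gamma)$. Jointly over finitely many test functions,*
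$$k^{-1/2}\sum_{i\le k}f(W_i)\Rightarrow\mathbb G_1((I+\alpha A)f)+\sqrt{\alpha(1-\alpha)}\,\mathbb G_2(Af).$$
*The limit has covariance operator $I+\alpha(\Sigma-I)$. If $\alpha<1$, the convergence holds jointly with $(N-k)^{-1/2}\sum_{i>k}f(Z_i)\Rightarrow\mathbb G_2(f)$.*

*Proof.* On $E$ we have
$$f(W_i)=f(Z_i)+\langle b_N(Z_i)^*\nabla f(Z_i),U\rangle+O(\|U\|^2).$$
By the law of large numbers and (13), the normalized sum equals
$$k^{-1/2}\sum_{i\le k}f(Z_i)+\sqrt k\,\langle T_af,\xi\rangle+o_{\mathbb P}(1).$$
Since $\langle T_af,\xi\rangle=\frac1N\sum_{j\le N}(Af)(Z_j)$, the ordinary central limit theorem applies. The covariance is
$$(I+\alpha A)^*(I+\alpha A)+\alpha(1-\alpha)A^*A=I+\alpha(\Sigma-I).\qquad∎$$

**Lemma B.6.** *Suppose that $k/N\to\alpha\in(0,1)$ and that $I+\alpha A$ is invertible. For small fixed $r\le r_0$, the event $E'_N=E(r)\cap\{\|B_N-\alpha B\|_1<r\}$ has probability $1-O(e^{-cN})$, and*
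$$\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k},Z_{>k}\mid E_N')\,\|\,\gamma^{\otimes N}\bigr)\to\frac\alpha2\operatorname{tr}(\Sigma-I)-\ln|\det(I+\alpha A)|.$$

*Proof.* The summands of $B_N$ have rank at most $d$, so they are bounded and continuous in trace norm. Replacing $b_N$ by $b$ changes $B_N$ by $o(1)$ in that norm. The probability bound therefore follows from (13) and Lemma A.1(b).

Take $\psi_i=S(U,z_i)-z_i$, so that (11) holds with $R=S$. For small $r$, Lemma B.2 gives injectivity on the sections of $E'_N$. The integrand in Lemma A.2 is $\mathcal T_1+\mathcal T_2$, where
$$\mathcal T_1=\sum_{i\le k}\Bigl(\tfrac12|\psi_i|^2+\operatorname{tr}\Delta_i-\ln\det(I+\Delta_i)\Bigr),\qquad\mathcal T_2=\operatorname{tr}\Lambda-\ln\bigl|\det\bigl(I+(I+\Delta)^{-1}\Lambda\bigr)\bigr|.$$

We start with $\mathcal T_2$. The matrix $\Lambda$ factors through $\mathcal U$. By (9), exchanging the two factors turns $\Lambda$ and $(I+\Delta)^{-1}\Lambda$ into
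$$\bigl(I-DG_z(U)\bigr)^{-1}\frac1N\sum_{j\le k}\partial_zg(U,z_j)\,H_j\,\partial_hS(U,z_j),$$
with $H_j=I$ and $H_j=(I+\Delta_j)^{-1}$, respectively. By the rank bound, both operators lie within $C(\|U\|+\|Q\|)$ of $B_N$ in trace norm. They are therefore within $Cr$ of $\alpha B$ on $E_N'$, and they converge to $\alpha B$ in probability.

For small $r$, the determinant in $\mathcal T_2$ is thus bounded away from zero and infinity on $E'_N$. In particular, Lemma A.2 applies. By bounded convergence,
$$\mathbb E[\mathcal T_2\mid E_N']\to\alpha\operatorname{tr}A-\ln|\det(I+\alpha A)|.$$

For $\mathcal T_1$, Taylor expansion gives
$$\mathcal T_1=\frac12\sum_{i\le k}\Bigl(|b_N(Z_i)h|^2+\operatorname{tr}\bigl((\partial_z(b_Nh)(Z_i))^2\bigr)\Bigr)\Big|_{h=U}+O(N\|U\|^3).$$
By Lemma A.1(b) and (14), the average of these quadratic forms converges in norm, in probability, to $h\mapsto\|T_a^*h\|^2$. Hence
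$$\mathcal T_1=\tfrac\alpha2N\|T_a^*\xi\|^2+o_{\mathbb P}(1).$$
Also $|\mathcal T_1|\le CN\|\xi\|^2$, which is uniformly integrable by Lemma A.1(a). Since
$$N\,\mathbb E\|T_a^*\xi\|^2=\mathbb E\langle a(Z_1),g(0,Z_2)\rangle^2=\|A\|_F^2,$$
we obtain $\mathbb E[\mathcal T_1\mid E_N']\to\frac\alpha2\|A\|_F^2$. The identity $\operatorname{tr}(\Sigma-I)=2\operatorname{tr}A+\|A\|_F^2$ completes the proof. ∎

*Proof of Theorem 4.5(ii).* Choose an orthonormal basis $f_1,f_2,\dots$ of $L_0^2(\gamma)$ consisting of test functions. Let $\Pi$ project onto the first $m$ of them. Define the statistic
$$Y_m(w)=\Bigl(k^{-1/2}\sum_{i\le k}f_l(w_i)\Bigr)_{l\le m}.$$
Let $\mathbf P$ and $\mathbf R$ be the centered Gaussian measures on $\mathbb R^{\mathbb N}$ whose covariances in this basis are $I+\alpha(\Sigma-I)$ and $I$. The divergence $\mathsf{KL}(\mathbf P\|\mathbf R)$ is the limit of the divergences of the finite-dimensional marginals. By trace-norm continuity, it equals $\mathsf{kl}(\alpha,\Sigma)$. An orthogonal change of basis shows that $\mathsf{TV}(\mathbf P,\mathbf R)=\mathsf{tv}(\alpha,\Sigma)$.

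*Lower bound.* Under the law of $W_{\le k}$, the statistic $Y_m$ converges to the first $m$ coordinates of $\mathbf P$. Under $\gamma^{\otimes k}$, it converges to those of $\mathbf R$. Apply data processing and the joint weak lower semicontinuity of the KL divergence, and then let $m\to\infty$.

*Upper bound.* Suppose first that $I+\alpha A$ is invertible, and condition on the event $E_N'$ of Lemma B.6. This does not affect Lemma B.5. Data processing and lower semicontinuity give
$$\begin{aligned}\liminf\mathsf I(W_{\le k};Z_{>k})\ge{}&\tfrac12\ln\det\Pi\bigl[I+\alpha(\Sigma-I)\bigr]\Pi\\&-\tfrac12\ln\det\Pi\bigl[(I+\alpha A)^*(I+\alpha A)+\alpha(1-\alpha)A^*(I-\Pi)A\bigr]\Pi,\end{aligned}$$
with determinants taken on the range of $\Pi$. Here the second matrix is the covariance of the limit of $Y_m$, conditional on $(\mathbb G_2(f_l))_{l\le m}$. As $m\to\infty$, the right side tends to
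$$\tfrac12\ln\det\bigl(I+\alpha(\Sigma-I)\bigr)-\ln|\det(I+\alpha A)|.$$
Inequality (5) holds for every joint law by the chain rule, so it holds after conditioning. Combining it with Lemma B.6 gives
$$\limsup\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k}\mid E'_N)\,\|\,\gamma^{\otimes k}\bigr)\le\frac\alpha2\operatorname{tr}(\Sigma-I)-\frac12\ln\det\bigl(I+\alpha(\Sigma-I)\bigr)=\mathsf{kl}(\alpha,\Sigma).$$

Since $A$ is compact, $I+\alpha A$ is singular for only finitely many $\alpha\in(0,1)$. For such an $\alpha$, choose a nonsingular $\alpha'\in(\alpha,1)$ with $\mathsf{kl}(\alpha',\Sigma)\le\mathsf{kl}(\alpha,\Sigma)+\varepsilon$. Apply the bound to $\lceil\alpha'N\rceil$ neurons and marginalize.

*Total variation.* Let $P_N=\mathrm{Law}(W_{\le k}\mid E_N')$ and $R_N=\gamma^{\otimes k}$. By the Donsker–Varadhan formula, there are $m$ and a bounded continuous function $\omega$ of the first $m$ coordinates such that
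$$\mathbb E_{\mathbf P}\,\omega-\ln\mathbb E_{\mathbf R}\,e^\omega\ge\mathsf{kl}(\alpha,\Sigma)-\varepsilon.$$
Define the probability measures $R_N^\omega\propto e^{\omega(Y_m)}R_N$ and $\mathbf R^\omega\propto e^\omega\mathbf R$. Then
$$\mathsf{KL}(P_N\|R_N^\omega)=\mathsf{KL}(P_N\|R_N)-\mathbb E_{P_N}\omega(Y_m)+\ln\mathbb E_{R_N}e^{\omega(Y_m)}\le2\varepsilon+o(1).$$
Likewise $\mathsf{KL}(\mathbf P\|\mathbf R^\omega)\le\varepsilon$. Weak convergence of $Y_m$ gives $\mathsf{TV}(R_N^\omega,R_N)\to\mathsf{TV}(\mathbf R^\omega,\mathbf R)$. By Pinsker's inequality,
$$\limsup|\mathsf{TV}(P_N,R_N)-\mathsf{tv}(\alpha,\Sigma)|\le2\sqrt\varepsilon.$$
Removing the conditioning costs $o(1)$, and $\varepsilon$ is arbitrary. ∎

## C Application to Training

We work under Assumption 1 until the proof of Theorem 4.4.

### C.1 Smoothness of the flow

**Lemma C.1.** *On each bounded set of paths $u\in L^1([0,\infty))$, the map $(u,z)\mapsto X_t^u(z)$ is smooth. Its displacement $X^u_t(z)-z$ and each derivative of positive order are bounded uniformly in $z$ and $t\in[0,\infty]$. Each $X_t^u$ is a diffeomorphism whose inverse obeys the same bounds. Moreover,*
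$$\partial_uX_t^u(z)\,h=DX_t^u(z)\int_0^tDX_s^u(z)^{-1}J(X_s^u(z))\,h_s\,ds.\tag{15}$$

*Proof.* The flow solves $X_t=z+\int_0^tJ(X_s)u_s\,ds$ in $C([0,\infty];\mathbb R^d)$, and it depends smoothly on $(u,z)$ by the implicit function theorem. Each derivative solves a linear equation whose coefficient is at most $C|u_t|$. Its source involves only derivatives of lower order, and by induction it is bounded in $L^1$. Grönwall's inequality gives the bounds, with factors $e^{C\|u\|_{L^1}}$. The inverse is obtained by solving the same equation backward from $t$, which is also possible for $t=\infty$. Formula (15) is variation of constants. ∎

In particular, $\mu_t$ has full support for every $t\in[0,\infty]$. If $v^\top K_tv=0$, then $J(\cdot)v$ vanishes identically, and Part 2 of Assumption 1 forces $v=0$. Since $K_t$ is continuous on the compact set $[0,\infty]$, there is $\lambda>0$ with $K_t\succeq\lambda I$ for all $t$. Therefore
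$$\|M(t,s)\|\le Ce^{-\lambda(t-s)},\qquad|\bar u_t|\le Ce^{-\lambda t}.\tag{16}$$
Let $\mathcal U$ be the Hilbert space of paths with norm $\|h\|^2=\int_0^\infty e^{\lambda t}|h_t|^2\,dt$. It contains $\bar u$ and embeds continuously in $L^1$.

**Lemma C.2.** *There is a map $g$ such that Assumption 2 holds for $(g,S_t)$, with the same $L$ for every $t\in[0,\infty]$. The map $b_t=\partial_hS_t(0,\cdot)$ and its $z$-derivative are continuous in $t\in[0,\infty]$ in the uniform norm. On $E$, the residual in (1) is $\bar u+U$, and (2) holds with $h=U$ for every $t\in[0,\infty]$. Finally,*
$$\mathbb E\bigl[|u_t-\bar u_t|^2\mathbf 1_E\bigr]\le Ce^{-\lambda t}/N.\tag{17}$$

*Proof.* The conditions on $S_t$ follow from Lemma C.1. By (15),
$$b_t(z)h=\int_0^tD\bar X_s(z)^{-1}J(\bar X_s(z))\,h_s\,ds.$$
By Cauchy–Schwarz, $b_t-b_{t'}$ and its $z$-derivative have norm at most $C|e^{-\lambda t}-e^{-\lambda t'}|^{1/2}$.

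Next we consider $F$ from (4). By (16), Young's convolution inequality and Cauchy–Schwarz, the operator $(\mathcal Mv)_t=\int_0^tM(t,s)v_s\,ds$ satisfies
$$\|\mathcal Mv\|\le C\|v\|,\qquad|(\mathcal Mv)_t|\le Ce^{-\lambda t/2}\|v\|.\tag{18}$$
By Lemma C.1, the path $s\mapsto\kappa(X_s^{\bar u+h}(z))-K_s$ and its derivatives in $(h,z)$ are bounded in the supremum norm. Multiplication by such a path is bounded on $\mathcal U$. Hence $F:\mathbb B\times\mathbb R^d\to\mathcal U$ has bounded derivatives of orders one to three. By the definition of $K_s$, we also have $\mathbb E F(0,Z)=0$.

Let $\mathcal Q=\mathbb E\,\partial_hF(0,Z)$. When the derivative falls on the last factor in (4), the resulting term has mean zero. For the other term, (15) and (16) give
$$|(\mathcal Qh)_t|\le w(t)\int_0^t|h_s|\,ds,\qquad w(t)=Cte^{-\lambda t}.$$
By induction,
$$|(\mathcal Q^{m+1}h)_t|\le w(t)\,\|h\|_{L^1}\,\frac1{m!}\Bigl(\int_0^tw(s)\,ds\Bigr)^m.$$
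Since $\int e^{\lambda t}w(t)^2dt<\infty$, the Neumann series of $\mathcal Q$ converges, and $I-\mathcal Q$ is invertible. No smallness of $\mathcal Q$ is needed. Define
$$g(h,z)=(I-\mathcal Q)^{-1}\bigl(F(h,z)-\mathcal Qh\bigr).$$
This map satisfies Assumption 2, and the equation $h=G_z(h)$ is equivalent to (3).

We now check that the fixed point describes the actual training run. On $E$, put $\tilde u=\bar u+U$, using the continuous representative given by (3), and put $\tilde\theta_i(t)=X_t^{\tilde u}(Z_i)$. Differentiating (3) gives
$$\dot{\tilde u}=-\frac1N\sum_i\kappa(\tilde\theta_i)\,\tilde u,\qquad\tilde u_0=y-\frac1N\sum_i\Phi(Z_i).$$
The path $y-\frac1N\sum_i\Phi(\tilde\theta_i)$ has the same derivative and initial value, so it equals $\tilde u$. Thus $\tilde\theta$ solves (1), and uniqueness gives $\tilde\theta=\theta$.

Finally, (18) gives $|F(0,z)_t|\le Ce^{-\lambda t/2}(1+|z|)$ and
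$$|U_t|\le\Bigl|\frac1N\sum_iF(0,Z_i)_t\Bigr|+Ce^{-\lambda t/2}\|U\|.$$
Taking second moments proves (17). The same bound shows that $u_\infty=0$ on $E$. ∎

### C.2 Removing the conditioning

**Lemma C.3.** *For $t<\infty$, we have $\mathsf{KL}_{N,N}(t)\le CN(1+t)^2$. If $E'$ is an event with $p=\mathbb P(E'^c)\le1/2$, then*
$$\mathsf{KL}_{N,k}(t)\le\mathsf{KL}\bigl(\mathrm{Law}(W_{\le k}\mid E')\,\|\,\gamma^{\otimes k}\bigr)+CN(1+t)^2\sqrt p.$$
*For $k=N$, the two divergences differ by at most this error term.*

*Proof.* The map $\Xi:(Z_i)_{i\le N}\mapsto(W_i)_{i\le N}$ is an injective local diffeomorphism. Hence $\mathsf{KL}_{N,N}(t)=\mathbb E\,\ell$, where
$$\ell=\tfrac12\sum_i\bigl(|W_i|^2-|Z_i|^2\bigr)-\ln\det D\Xi.$$
The divergence of the vector field in (1) is
$$\sum_i\operatorname{div}\bigl(J(\cdot)u_t\bigr)(\theta_i)-\operatorname{tr}K_t^N.\tag{19}$$
Along gradient flow, $|u_t|\le|u_0|\le C(1+\frac1N\sum_i|Z_i|)$. Lemma C.1 and Liouville's formula then give
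$$|W_i-Z_i|\le C(1+t|u_0|),\qquad|\ln\det D\Xi|\le CN(1+t)(1+|u_0|).$$
Thus $\|\ell\|_{L^2}\le CN(1+t)^2$.

Conditioned on any event $\mathcal A$, the divergence of all $N$ neurons equals $\mathbb E[\ell\mid\mathcal A]-\ln\mathbb P(\mathcal A)$. With $\mathcal A=E'$, Cauchy–Schwarz proves the claim for $k=N$. For general $k$, split the law according to $E'$ and use convexity. By data processing, the complement contributes at most $\mathbb E[\ell\,\mathbf 1_{E'^c}]+p\ln(1/p)\le CN(1+t)^2\sqrt p$. ∎

### C.3 Completing the proofs

*Proof of Theorem 4.2.* By Lemma C.2, Theorem 4.5(ii) applies with $S_N=S_{t_N}$ and $b=b_t$. Define $\Sigma_t$ by transporting $\Sigma$ through the isometry $f\mapsto f\circ\bar X_t$, which preserves test functions. The central limit theorem is Lemma B.5 with $k=N$.

The limit in total variation and the lower bound in KL divergence follow directly from Theorem 4.5(ii). For the upper bound, apply Lemma C.3 to $E'_N$. Its error term vanishes when $\ln(1+t_N)=o(N)$, and we then let $\varepsilon\to0$.

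For $v\in\mathbb R^n$, the function $f_v=\langle v,\Phi-y\rangle$ is a test function for $\mu_\infty$. On $E$ we have $\sum_if_v(\theta_i(\infty))=0$. Hence $\langle f_v,\Sigma_\infty f_v\rangle=0$, and so $\Sigma_\infty f_v=0$. Since $\mu_\infty$ has full support, Part 2 of Assumption 1 shows that $v\mapsto f_v$ is injective. Every term in the sum defining $\mathsf{kl}$ is nonnegative, which gives the last claim. ∎

*Proof of Theorem 4.1.* In (a), (c) and (d), bounded values of $N$ are covered by $\mathsf{TV}\le1$ and Lemma C.3. We may therefore take $N$ large. Let $P$ be the law of $(\theta_i(t))_{i\le k}$ given $E$, and let $P_0=\mu_t^{\otimes k}$.

*(a)* The squared Hellinger distance is bounded both by the KL divergence and by $2$. Theorem 4.5(i) therefore gives
$$\int\bigl(\sqrt{dP}-\sqrt{dP_0}\bigr)^2\le Ck^2/N^2\qquad\text{for all }k\le N,\ t\in[0,\infty].\tag{20}$$
Hence $\mathsf{TV}(P,P_0)\le Ck/N$. Removing the conditioning costs $Ce^{-cN}$.

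*(b)* Let $\varphi$ be the first coordinate of $\Phi$, centered under $\mu_t$, and put $\varphi_i=\varphi(\theta_i(t))$. The variance of $\varphi$ under $\mu_t$ is positive and continuous in $t\in[0,\infty]$. It is therefore at least some $c_1>0$. On $E$, Lemma C.1 gives
$$|\theta_i(t)-\bar X_t(Z_i)|\le C\|U\|.\tag{21}$$
It follows that $\mathbb E[\varphi_1^2\mid E]\ge c_1/2$ for large $N$. By (17), if $t_0$ is large and $t\ge t_0$, then
$$\frac1N\,\mathbb E\Bigl[\Bigl(\sum_{i\le N}\varphi_i\Bigr)^2\ \Big|\ E\Bigr]\le Ce^{-\lambda t}\le\frac{c_1}4.$$
The event $E$ is symmetric in the neurons. Expanding the square therefore gives $\mathbb E[\varphi_1\varphi_2\mid E]\le-c_1/(4N)$.

Consider the statistic
$$Y=\frac1k\sum_{i\ne j\le k}\varphi_i\varphi_j=\Bigl(k^{-1/2}\sum_{i\le k}\varphi_i\Bigr)^2-\frac1k\sum_{i\le k}\varphi_i^2.$$
Its mean under $P_0$ is zero. For $k\ge2$, its mean under $P$ is at most $-c_1k/(8N)$. Its fourth moment under $P_0$ is bounded by Rosenthal's inequality. Its fourth moment under $P$ is bounded as well, by (21) and the moment bounds on $\sqrt N\|U\|\le2\sqrt N\|\xi\|$.

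Split according to whether $|Y|\le\tau$. On the remaining set, apply Cauchy–Schwarz and (20). This gives
$$\frac{c_1k}{8N}\le2\tau\,\mathsf{TV}(P,P_0)+\frac{Ck}N\Bigl(\int_{|Y|>\tau}Y^2\,d(P+P_0)\Bigr)^{1/2}\le2\tau\,\mathsf{TV}(P,P_0)+\frac{Ck}{\tau N}.$$
Taking $\tau$ to be a large constant yields $\mathsf{TV}(P,P_0)\ge ck/N$. Removing the conditioning again costs $Ce^{-cN}$, and Pinsker's inequality gives the KL bound.

*(c)* For $k\le\alpha_0N$, combine Theorem 4.5(i) with Lemma C.3. The error term is $O(N^{-2})$ for $t\le e^{cN}$ when $c$ is small.

For larger $k$, it suffices to bound $\mathsf{KL}_{N,\lfloor(1-\delta)N\rfloor}(t)$ by a constant for $t\le e^{c_\delta N}$. Suppose that no such constants exist. Then for each $m$ there are $N_m$ and $t_m\le e^{N_m/m}$ at which this divergence exceeds $m$. Lemma C.3 forces $N_m\to\infty$. Pass to a subsequence along which $t_m$ converges in $[0,\infty]$. Theorem 4.2, whose proof applies along any subsequence of widths, gives a finite limit. This is a contradiction.

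*(d)* Apply Lemma A.2 on $E$ with $k=N$ and $\psi_i=W_i-Z_i$, so that (11) holds with $R=S_t$. The map $\Xi$ is injective with positive Jacobian determinant. Compare Liouville's formula for (1), using (19), with the same formula for $X^u_t$ at fixed $u$. This gives
$$\ln\det(I+D\psi)=\sum_i\ln\det(I+\Delta_i)-\int_0^t\operatorname{tr}K_s^N\,ds.$$
Since $|\operatorname{tr}\Lambda|\le C$, the integrand in Lemma A.2 equals
$$\int_0^t\operatorname{tr}K_s^N\,ds+O(1+N\|U\|^2).$$
By (21), $\mathbb E[\operatorname{tr}K_s^N\mid E]=\operatorname{tr}K_s+O(N^{-1/2})$ uniformly in $s$. Lemma C.3 removes the conditioning. The bound $\operatorname{tr}K_s\ge c$ follows from $K_s\succeq\lambda I$. ∎

*Proof of Theorem 4.4.* *(a)* Restrict all paths to $[0,T]$. The proofs of Lemmas C.2 and C.3 use the gradient structure and Parts 2 and 3 of Assumption 1 only through (16) and the bound $|u_t|\le C|u_0|$. Since $\kappa$ is bounded, Grönwall's inequality gives both on $[0,T]$, with $\lambda=1$ and $C=C_T$. Neither proof uses finite dimensionality of $\mathcal Y$.

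Theorem 4.5(i) and Lemma C.3 now cover $k\le\alpha_0N$. The computation in part (d) above gives $\mathsf{KL}_{N,N}(t)\le C_T$, which covers the remaining $k$.

*(b)* The bounds on $X^u_t$ in Lemma C.1 follow from the discrete Grönwall inequality, as does $|\partial_uX^u_t\,h|\le C\sum_{s<t}|h_s|$. Each step of $\bar X$ is the identity plus a map whose Lipschitz constant is at most $1/2$, and these constants are summable. Thus every $\bar X_t$, including $\bar X_\infty$, is a diffeomorphism, and the derivatives of the inverses are uniformly bounded.

Define
$$\kappa_\eta(\theta,v)=\int_0^1D\Phi\bigl(\theta+\rho\eta J(\theta)v\bigr)J(\theta)\,d\rho,\qquad K_t=\mathbb E\,\kappa_\eta(\bar X_t(Z),\bar u_t).$$
The residual satisfies the exact recursion
$$u_{t+1}=u_t-\frac\eta N\sum_i\kappa_\eta(\theta_i(t),u_t)\,u_t.$$
We have $K_t\to K_\infty=\int\kappa\,d\mu_\infty$, and $0\prec\eta K_\infty\preceq I$. Hence $M(t,s)=(I-\eta K_{t-1})\cdots(I-\eta K_s)$ satisfies (16) for some $\lambda>0$.

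Let $\mathcal U$ be the corresponding weighted sequence space, and replace the integral in (4) by
$$\eta\sum_{s<t}M(t,s+1)\bigl(\kappa_\eta(X_s^{\bar u+h}(z),\bar u_s+h_s)-K_s\bigr)(\bar u_s+h_s).$$
Then (18) holds, and $|(\mathcal Qh)_t|\le w(t)\sum_{s<t}|h_s|$. The proof of Lemma C.2 therefore applies with sums in place of integrals, and it gives Assumption 2, (2) and (17). The proofs of Theorem 4.1(a) and (b) now apply unchanged. ∎
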